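\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{A Correction and a Short Proof of the Nash Equilibrium Theorem for Generative Adversarial Networks with Randomized Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Generative Adversarial Network (GAN) can be randomized by drawing its generator from a posterior distribution that depends on the discriminator. The main theorem of Kim, Song and Liang states that, if the discriminator maximizes the posterior mean of its payoff, the resulting pair is asymptotically a Nash equilibrium. We show that this statement is false, even for a standard Gaussian prior and a generator that can reproduce the data distribution exactly. We then prove its conclusion after two corrections: the discriminator must be a best response to its own posterior, which is the condition their training algorithm targets, and the prior must give enough mass to good generators. The proof is one chain of inequalities based on the nonnegativity of the Kullback-Leibler divergence. It uses no Laplace approximation and gives an explicit bound at every sample size. The corrected pair always exists, and the condition on the prior is necessary and sufficient for the conclusion to hold at all temperatures.
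\end{abstract}

\section{Introduction}

The Generative Adversarial Network (GAN) \citep{Goodfellow} learns a distribution through a game in which a generator produces fake samples and a discriminator tries to tell them from real ones. A trained generator often covers only part of the data distribution. To deal with this, \citet{KSL}, abbreviated KSL below, let the generator be random, with a Gibbs-type posterior distribution given the discriminator. Their Theorem 2.1 asserts that this construction reaches a Nash equilibrium as the sample size $N$ grows. (All references to KSL are to the arXiv version.) Their argument has two steps. The first finds the limit of the payoff by a Laplace approximation of a normalizing constant. The second argues by contradiction, with another Laplace approximation, that the discriminator is a best response.

This paper looks for the simplest proof of that result. We do not prove the theorem as printed, because {\it the printed theorem is false}: the conclusion of the second step fails, and the hypothesis on the prior bounds it from the wrong side. Once these two points are corrected, the proof takes a few lines.

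{\bf Our contribution.} The paper does three things. (i) It proves the corrected theorem, with a finite-sample bound and without derivatives, compactness or posterior concentration. The same proof shows that the payoff and the discriminator of the original KSL pair still have the claimed limits. (ii) It shows that the corrected pair exists, and that the hypothesis on the prior is the weakest one under which the conclusion holds at all temperatures. (iii) It gives counterexamples showing that neither correction suffices without the other.

{\bf Related Works.} We know of no earlier correction or alternative proof of the KSL theorem. The work we draw on falls into two groups, namely, equilibria with Gibbs responses and information-theoretic analyses of posteriors.

In the first group, \citet{Arora} and \citet{Hsieh} studied mixed equilibria of GANs. \citet[Theorem 1]{Domingo} proved, for smooth games on compact manifolds, that two Gibbs distributions responding to each other form an approximate equilibrium at low temperature. The closest work to ours is \citet{Milec}, who considered finite games in which only one player uses a Gibbs response. They distinguished quantal Stackelberg equilibria from quantal Nash equilibria, showed that the two can differ in zero-sum games, and showed that the latter are approximate Nash equilibria at low temperature. The KSL pair is of the first kind and the corrected pair is of the second. We show that for the GAN the difference persists as $N\to\infty$.

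In the second group, the inequality behind our proof is the classical Gibbs variational principle. Its use for bounding the risk of a posterior by an approximation error plus a divergence from the prior follows \citet{Zhang}, who built on the index of resolvability of \citet{BarronCover}. The corrected posterior turns out to minimize a penalized divergence between the data and a mixture, and so is a population analogue of the predictively oriented posteriors of \citet{McLatchie}.

Section 2 sets up the game and states the corrected theorem. Section 3 presents the counterexamples, and Section 4 concludes. All proofs are in the supplement that follows; the proof of the main theorem is Section \ref{pf:main}.

\section{Equilibria of the GAN with a Randomized Generator}

\subsection{Mixed Strategy Minimax Game}

Let $P=p_{data}$ be a distribution on a measurable space $\mathcal X$. A generator with parameter $\theta\in\Theta\subset\mathbb R^d$ has output distribution $p_\theta$, which depends measurably on $\theta$. A mixed strategy is a distribution $\pi$ on $\Theta$, and it produces fake samples from $p_\pi=\int p_\theta\,\pi(d\theta)$. As in \citet{Goodfellow} and KSL, a discriminator with enough capacity ranges over all measurable $D:\mathcal X\to[0,1]$. Define
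\[
V(D,\theta)=\log4+\E_{P}\log D+\E_{p_\theta}\log(1-D)\in[-\infty,\log 4],
\]
\[
V(D,\pi)=\int V(D,\theta)\,\pi(d\theta),\qquad S(\pi)=\sup_D V(D,\pi).
\]
Thus $V$ is the payoff $\mathcal J_d$ of KSL plus $\log 4$, so that $V(\frac12,\theta)=0$ for all $\theta$. The game is $\min_\pi\max_DV(D,\pi)$.

Write $\KL$ for the Kullback-Leibler divergence and $\TV(P,p)=\sup_A|P(A)-p(A)|$. The next lemma is the calculation of \citet{Goodfellow} combined with Pinsker's inequality. It translates bounds on payoffs into bounds on distances.

\begin{lemma}\label{lem:js}
The supremum $S(\pi)$ is attained at $D=dP/d(P+p_\pi)$. Moreover,
\[
\TV(P,p_\pi)^2\le S(\pi)\le \TV(P,p_\pi)\log4,
\]
and every discriminator $D$ satisfies $\E_P(D-\frac12)^2\le 2S(\pi)-V(D,\pi)$.
\end{lemma}

KSL identify an equilibrium by two properties: $D$ is a best response to $\pi$, and $V(D,\pi)=0$. These are also the two steps of their proof. Accordingly, we call $(D_N,\pi_N)$ a {\it Nash equilibrium as $N\to\infty$} if
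\begin{equation}\label{nash}
V(D_N,\pi_N)\to0\qquad\mbox{and}\qquad S(\pi_N)-V(D_N,\pi_N)\to0 .
\end{equation}
By Lemma \ref{lem:js}, this implies $p_{\pi_N}\to P$ in total variation and $D_N\to\frac12$ in $L^2(P)$.

\subsection{Mixed Strategy Nash Equilibrium}

Let $q$ be a prior on $\Theta$. Both the prior and the family of generators may depend on $N$. The posterior of the generator given $D$ is
\begin{equation}\label{post}
\pi_D(d\theta)=\frac{e^{-NV(D,\theta)}}{Z(D)}\,q(d\theta),\qquad Z(D)=\int e^{-NV(D,\theta)}q(d\theta).
\end{equation}
Whenever we write $\pi_D$, it is understood that $Z(D)<\infty$. Since $Z(D)\ge4^{-N}q(\Theta)$, an improper prior never yields a posterior, so we lose nothing by taking $q(\Theta)=1$.

There are two ways to choose the discriminator:
\begin{align}
D&\in\arg\max_{D'}V(D',\pi_{D'}),\label{moving}\\
D&\in\arg\max_{D'}V(D',\pi_{D}).\label{frozen}
\end{align}
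In (\ref{moving}) the posterior moves with the candidate $D'$, and in (\ref{frozen}) it is held fixed. The KSL theorem reads as follows.
\begin{quote}
{\it Printed statement.} If both networks have enough capacity, (i) $d=O(N^\zeta)$ for some $0\le\zeta<1$, and (ii) the density of $q$ is bounded above, then $(D,\pi_D)$ with $D$ given by (\ref{moving}) is a Nash equilibrium as $N\to\infty$.
\end{quote}
Their algorithm, however, is built to solve the mean field equation $\int\nabla_{\theta_d}V(D_{\theta_d},\theta)\,\pi_{D_{\theta_d}}(d\theta)=0$, their equation (10), where $\theta_d$ parameterizes the discriminator. This is the first-order condition of (\ref{frozen}).

We measure the capacity of the generator and the quality of the prior by one number,
\begin{equation}\label{delta}
\delta_N=\inf_\rho\Big\{S(\rho)+\frac1N\KL(\rho|q)\Big\},
\end{equation}
where $\rho$ ranges over mixed strategies.

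\begin{theorem}\label{thm:main}
Let $D$ satisfy either (\ref{moving}) or (\ref{frozen}). Then, for every $N$ and every mixed strategy $\rho$,
\begin{equation}\label{both}
0\le V(D,\pi_D)\le\delta_N,\qquad \E_P(D-\tfrac12)^2\le2\delta_N,\qquad V(D,\pi_D)-V(D,\rho)\le\frac{\KL(\rho|q)}N .
\end{equation}
If $D$ satisfies (\ref{frozen}), then also
\begin{equation}\label{only}
\TV(P,p_{\pi_D})^2\le S(\pi_D)=V(D,\pi_D)\le\delta_N .
\end{equation}
In particular, if $\delta_N\to0$, the pair $(D,\pi_D)$ given by (\ref{frozen}) is a Nash equilibrium as $N\to\infty$.
\end{theorem}

The dimension condition of KSL enters only through the volume of a cube.

\begin{corollary}\label{cor:dim}
Suppose (i) $d=O(N^\zeta)$ for some $0\le\zeta<1$; and (ii$'$) for some constant $C$, $\Theta$ contains a cube of side $N^{-C}$ on which $\TV(P,p_\theta)\le\varepsilon_N\to0$ and the prior density is at least $N^{-Cd}$. Then
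\[
\delta_N\le\varepsilon_N\log4+\frac{2Cd\log N}{N}\to0 .
\]
If the generators and the prior do not depend on $N$, then $\delta_N\to0$ as soon as, for each $\varepsilon>0$, $\TV(P,p_\theta)\le\varepsilon$ on a set of positive prior probability.
\end{corollary}

The density bound in (ii$'$) holds, with $C$ large enough, for the prior $\mathcal N(0,\sigma_N^2I_d)$ with $1/(2\pi)\le\sigma_N^2\le N^{O(1)}$, provided $\|\theta\|^2=O(d\log N)$ on the cube.

The next result shows that Theorem \ref{thm:main} is never vacuous and that its hypothesis is sharp. KSL also state their theorem at every temperature $\tau>0$, which means replacing $N$ by $N/\tau$ in (\ref{post}).

\begin{proposition}\label{prop:sharp}
(i) Problem (\ref{frozen}) always has a solution. All solutions have the same posterior, which is the unique minimizer in (\ref{delta}).
(ii) The pair given by (\ref{frozen}) is a Nash equilibrium as $N\to\infty$ at every fixed temperature $\tau>0$ if and only if $\delta_N\to0$.
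\end{proposition}

\begin{remark}
The last bound in (\ref{both}) covers deviations of the generator with $\KL(\rho|q)=o(N)$. It extends to pure deviations that can be smoothed. Suppose that for each $\theta$ some $\rho$ satisfies $p_\rho\ge(1-\eta)p_\theta$ and $\KL(\rho|q)\le\eta N$, where $0<\eta<1$. Since $\log D\le 0$ and $\log(1-D)\le0$,
\[
-\eta\le V(D,\rho)\le(1-\eta)V(D,\theta)+\eta\log4 .
\]
Hence no deviation gains more than $\delta_N+3\eta/(1-\eta)$.
\end{remark}

\begin{remark}
The proof of the bounds on $V$ and $S$ in Theorem \ref{thm:main} uses only that $\frac12$ is an available discriminator. These bounds therefore hold for any class of networks containing $\frac12$, if (\ref{moving}), (\ref{frozen}) and $S$ all refer to that class.
\end{remark}

\section{Counterexamples}

\subsection{A Histogram Example}\label{sec:hist}

Let $\mathcal X=[0,2)$ and $A=[1,2)$. Let $P$ have density $\frac34$ on $A$ and $\frac14$ on $[0,1)$. Cut each half into $k$ equal bins. For $\theta=(\theta_0,a,b)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$, put $w=\Phi(\theta_0)$, where $\Phi$ is the standard normal distribution function. Let $p_\theta$ be uniform within each bin, with masses
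\[
(1-w)\frac{e^{a_j}}{\sum_ie^{a_i}}\qquad\mbox{and}\qquad w\frac{e^{b_j}}{\sum_ie^{b_i}}
\]
on the $j$th bins of $[0,1)$ and of $A$, respectively. Take $q=\mathcal N(0,I_{2k+1})$.

The prior density is at most $1$. The generator produces every positive histogram on these bins, including $P$. We may keep $k$ fixed, or let $k=\lceil N^\zeta\rceil$ with $0<\zeta<1$, in which case every density on $\mathcal X$ can be approximated in $L^1$. So all hypotheses of the printed statement hold.

\begin{theorem}\label{thm:false}
In this example, for every $k\ge1$ and $N\ge36$, we have $\delta_N\le1/N$ and problem (\ref{moving}) has a solution. Every solution $D$ of (\ref{moving}) satisfies
\[
p_{\pi_D}(A)\le P(A)-\frac1{48},\qquad S(\pi_D)-V(D,\pi_D)\ge\frac1{48^2}-\frac1N .
\]
\end{theorem}

The discriminator is thus not even approximately a best response, and the fake distribution does not converge to $P$, even weakly. By contrast, (\ref{frozen}) gives $\TV(P,p_{\pi_D})\le N^{-1/2}$ in the same example.

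The error in KSL lies in their second step, which treats the posterior at $D\equiv\frac12$ as concentrating on $p_\theta=P$. Since $V(\frac12,\theta)=0$ for all $\theta$, that posterior is the prior for every $N$.

\subsection{General Models}

The failure of (\ref{moving}) is not special to histograms.

\begin{proposition}\label{prop:general}
Suppose the generators and the prior do not depend on $N$, and $p_\rho=P$ for some $\rho$ with $\KL(\rho|q)<\infty$. Unless the prior mixture $p_q$ already equals $P$, every sequence $D_N$ of solutions of (\ref{moving}) has $\liminf_N\TV(P,p_{\pi_{D_N}})>0$.
\end{proposition}

\subsection{A Bounded Prior}

Replacing (\ref{moving}) by (\ref{frozen}) is not enough if the prior is only bounded above.

\begin{proposition}\label{prop:prior}
In the example of Section \ref{sec:hist}, multiply the prior density by $e^{-N^2}$ on $\{\theta_0>0\}$ and renormalize. The new density is positive and at most $2$, but solutions of (\ref{frozen}) satisfy $\limsup_Np_{\pi_D}(A)\le\frac12<P(A)$.
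\end{proposition}

\section{Conclusion}

The randomized GAN reaches a Nash equilibrium when the discriminator is a best response to its own posterior and $\delta_N\to0$. This follows directly from the Gibbs variational principle. Maximizing the posterior mean of the payoff gives the right limiting payoff and discriminator, but can give the wrong distribution of fake samples. Our counterexample to that rule does not refute the training algorithm of KSL, whose mean field equation belongs to the corrected rule. We have not studied the convergence of that algorithm or the non-saturating loss.

\newpage
\appendix
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}{\bf\Large Supplementary Material}\end{center}

Sections S1.1--S1.3 prove the corrected theorem and its corollary. Section S1.4 treats existence and sharpness, and Sections S1.5--S1.7 treat the counterexamples.

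\section{Theoretical Proofs}

\subsection{Proof of Lemma \ref{lem:js}}

\begin{proof}
Put $\mu=(P+p_\pi)/2$ and $r=dP/d(P+p_\pi)$, so that $dP=2r\,d\mu$ and $dp_\pi=2(1-r)\,d\mu$. Let $\kl(u|v)$ be the divergence between Bernoulli distributions with means $u$ and $v$. Then
\[
V(D,\pi)=2\int\{\kl(r|\tfrac12)-\kl(r|D)\}\,d\mu .
\]
So $D=r$ is optimal and $S(\pi)=2\int\kl(r|\frac12)\,d\mu$. Pinsker's inequality $\kl(u|v)\ge2(u-v)^2$ and the convexity of $\kl(\cdot|\frac12)$ give
\[
(2r-1)^2\le2\,\kl(r|\tfrac12)\le|2r-1|\log4 .
\]
The bounds on $S(\pi)$ follow because $\TV(P,p_\pi)=\int|2r-1|\,d\mu$. Finally, $P\le2\mu$ gives
\[
\E_P(D-\tfrac12)^2\le4\int\{(D-r)^2+(r-\tfrac12)^2\}\,d\mu\le\{S(\pi)-V(D,\pi)\}+S(\pi).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\begin{proof}
It suffices to consider $\rho$ with $\KL(\rho|q)<\infty$. Put $L(D,\rho)=V(D,\rho)+\KL(\rho|q)/N$. By (\ref{post}), $\log\frac{d\rho}{d\pi_D}=\log\frac{d\rho}{dq}+NV(D,\theta)+\log Z(D)$. Integrating against $\rho$, which is legitimate because $V$ is bounded above, gives
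\begin{equation}\label{gibbs}
NL(D,\rho)=\KL(\rho|\pi_D)-\log Z(D).
\end{equation}
Under either rule, comparison with $D'=\frac12$ shows $V(D,\pi_D)\ge0$. In particular, $\KL(\pi_D|q)=-NV(D,\pi_D)-\log Z(D)$ is finite, and (\ref{gibbs}) shows that $\pi_D$ minimizes $L(D,\cdot)$. Therefore
\begin{equation}\label{chain}
0\le V(D,\pi_D)\le L(D,\pi_D)\le L(D,\rho)\le S(\rho)+\frac1N\KL(\rho|q).
\end{equation}
This contains the third bound in (\ref{both}), and the infimum over $\rho$ gives the first. It also gives $-V(D,\rho)\le\KL(\rho|q)/N$, so Lemma \ref{lem:js} yields $\E_P(D-\frac12)^2\le2S(\rho)+\KL(\rho|q)/N$, and hence the second bound. Rule (\ref{frozen}) says precisely that $S(\pi_D)=V(D,\pi_D)$. With Lemma \ref{lem:js} this gives (\ref{only}), and (\ref{nash}) follows when $\delta_N\to0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:dim}}

\begin{proof}
Suppose $\TV(P,p_\theta)\le\varepsilon$ on a set $B$ with $q(B)>0$, and take $\rho=q(\cdot|B)$. Then $\TV(P,p_\rho)\le\varepsilon$ and $\KL(\rho|q)=-\log q(B)$. By Lemma \ref{lem:js}, $\delta_N\le\varepsilon\log4-N^{-1}\log q(B)$. For the cube, $q(B)\ge N^{-2Cd}$. For a fixed model, let $N\to\infty$ and then $\varepsilon\to0$.
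\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}\label{pf:sharp}

We use the following standard compactness property. {\it If $\sup_n\KL(\pi_n|q)<\infty$, there is a distribution $\pi$ such that, along a subsequence, $\int g\,d\pi_n\to\int g\,d\pi$ for all bounded measurable $g$, and $\KL(\pi|q)\le\liminf\KL(\pi_n|q)$.} Indeed, the densities $d\pi_n/dq$ are uniformly integrable, so a subsequence converges weakly in $L^1(q)$ by the Dunford-Pettis theorem. The functional $f\mapsto\int f\log f\,dq$ is convex and, by Fatou's lemma, lower semicontinuous in norm, so it is weakly lower semicontinuous.

\begin{proof}
(i) Let $\Psi(\rho)=S(\rho)+\KL(\rho|q)/N$. By concavity, $V((1-\epsilon)D+\epsilon/2,\rho)\ge(1-\epsilon)V(D,\rho)$. So $S$ is a supremum over discriminators bounded away from $0$ and $1$, for which $V(D,\cdot)$ is bounded. Hence $S$ is convex, and lower semicontinuous for the convergence above. It follows that $\Psi$ has a minimizer $\pi$, which is unique because $\KL(\cdot|q)$ is strictly convex.

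Fix $\rho$ with $\KL(\rho|q)<\infty$, and put $\pi_t=(1-t)\pi+t\rho$. Let $f$, $g$ and $h$ be densities of $P$, $p_\pi$ and $p_\rho$ with respect to $P+p_q$. With the convention $0/0=0$, set
\[
D_t=\frac{f}{f+(1-t)g+th},\qquad D=D_0 .
\]
Note that $D$ does not depend on $\rho$. For $0<t<1$, Lemma \ref{lem:js} gives $S(\pi_t)=V(D_t,\pi_t)\le(1-t)S(\pi)+tV(D_t,\rho)$. By the convexity of $\KL(\cdot|q)$,
\[
\delta_N\le\Psi(\pi_t)\le(1-t)\delta_N+tL(D_t,\rho),
\]
that is, $L(D_t,\rho)\ge\delta_N$. As $t\downarrow0$, $D_t\to D$ pointwise. Fatou's lemma, applied to $-\log D_t$ and $-\log(1-D_t)$, gives
\begin{equation}\label{lower}
L(D,\rho)\ge\delta_N\qquad\mbox{whenever }\KL(\rho|q)<\infty .
\end{equation}

Taking $\rho=q$ shows that $V(D,\cdot)$ is finite $q$-almost everywhere. Next, for large $j$, take
\[
\rho(d\theta)=Z_j^{-1}e^{-NV(D,\theta)}\,1\{V(D,\theta)\ge-j\}\,q(d\theta),
\]
where $Z_j$ is the normalizing constant. Then $NL(D,\rho)=-\log Z_j$, so $Z_j\le e^{-N\delta_N}$ by (\ref{lower}). Monotone convergence gives $Z(D)\le e^{-N\delta_N}$. Since $L(D,\pi)=\Psi(\pi)=\delta_N$, identity (\ref{gibbs}) now gives $\KL(\pi|\pi_D)\le0$. Thus $\pi_D=\pi$. As $D$ is a best response to $\pi$, it solves (\ref{frozen}).

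Conversely, any solution $D$ of (\ref{frozen}) has $\Psi(\pi_D)=L(D,\pi_D)\le\delta_N$ by (\ref{chain}), so $\pi_D=\pi$.

(ii) None of the arguments so far needs $N$ to be an integer. At temperature $\tau$, the infimum (\ref{delta}) becomes at most $\max(1,\tau)\delta_N$, so sufficiency follows from Theorem \ref{thm:main}.

For necessity, put $\gamma(\beta)=\min_\rho\{\beta S(\rho)+\KL(\rho|q)/N\}$, with minimizer $\rho_\beta$. Then $\rho_0=q$, $\gamma(0)=0$ and $\gamma(1)=\delta_N$. For $\beta>0$, part (i) identifies $\rho_\beta$ as the posterior given by (\ref{frozen}) at temperature $1/\beta$, so $S(\rho_\beta)\to0$ by assumption. Using $\rho_\beta$ as a candidate gives $\gamma(\beta+1/n)\le\gamma(\beta)+S(\rho_\beta)/n$ for every integer $n\ge1$. Summing,
\[
\delta_N\le\frac1n\sum_{j=0}^{n-1}S(\rho_{j/n}).
\]
Hence $\limsup_N\delta_N\le(\log4)/n$ for every $n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:false}}

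Write $F(D)=V(D,\pi_D)$. We begin with a lower bound that holds in any model. For a measurable set $A$ and $t>0$, let $D^t$ equal $1-\frac12e^{-t/N}$ on $A$ and $\frac12$ elsewhere. Then
\[
V(D^t,\theta)=P(A)\log(2-e^{-t/N})-\frac tN\,p_\theta(A),
\]
so $\pi_{D^t}(d\theta)\propto e^{tp_\theta(A)}q(d\theta)$. Let $m(t)$ be the mean of $p_\theta(A)$ under this distribution. The function $s\mapsto\log(2-e^{-s})$ has value $0$ and slope $1$ at $0$. Its second derivative $-2e^s/(2e^s-1)^2$ is at least $-2$ for $s\ge0$, so the function is at least $s-s^2$ there. Therefore
\begin{equation}\label{test}
NF(D^t)\ge t\{P(A)-m(t)\}-P(A)\,t^2/N .
\end{equation}

\begin{proof}
In the example, $p_\theta(A)=w$ is uniform on $(0,1)$ under $q$. Put $\Lambda(t)=\log\int_0^1e^{tw}dw$, so that
\[
m(t)=\Lambda'(t)=\frac1{1-e^{-t}}-\frac1t .
\]
We have $m(2)<\frac23$, since $e^2>7$, and $m(4)>\frac34$. Choose $t_0\in(2,4)$ with $m(t_0)=\frac34$, and let $d\rho=e^{t_0w-\Lambda(t_0)}dq$. Under $\rho$, the variable $w$ has mean $\frac34$ and is independent of $(a,b)$, which is still standard normal. By symmetry among the bins, $p_\rho=P$. Jensen's inequality gives $\Lambda(t_0)\ge t_0/2$, so $\KL(\rho|q)=\frac34t_0-\Lambda(t_0)\le1$. Thus $\delta_N\le1/N$.

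Let $D$ be any discriminator with $F(D)\ge0$. Then $L(D,\pi_D)\le L(D,\rho)$ by (\ref{gibbs}). Also, $\KL(\pi_D|\rho)\ge0$ gives $\KL(\pi_D|q)\ge t_0\,p_{\pi_D}(A)-\Lambda(t_0)$. Combining the two,
\begin{equation}\label{upper}
NF(D)\le N\,\E_P\log\{4D(1-D)\}+t_0\{\tfrac34-p_{\pi_D}(A)\}.
\end{equation}
The first term on the right is nonpositive. If $D$ solves (\ref{moving}), then (\ref{test}) with $t=2$ gives $NF(D)\ge\frac16-\frac3N\ge\frac1{12}$. Hence $\frac34-p_{\pi_D}(A)\ge1/(12t_0)>\frac1{48}$. Lemma \ref{lem:js} then gives $S(\pi_D)\ge48^{-2}$, while $F(D)\le\delta_N\le1/N$. This proves both inequalities.

It remains to show that the maximum in (\ref{moving}) is attained. If $F(D)\ge0$, then $V(D,\theta)$ is finite for some $\theta$, so $\log D$ and $\log(1-D)$ are Lebesgue integrable. Define $\bar D$ by letting $\log(1-\bar D)$ be the average of $\log(1-D)$ on each bin. This leaves $\E_{p_\theta}\log(1-D)$ unchanged for all $\theta$, and hence leaves the posterior unchanged. It does not decrease $\E_P\log D$, because $y\mapsto\log(1-e^y)$ is concave. So $F(\bar D)\ge F(D)$, and it suffices to maximize over discriminators that are constant on bins, identified with points of $(0,1)^{2k}$. There $F$ is continuous by dominated convergence, and $F(\frac12)=0$. By (\ref{upper}), the set $\{F\ge0\}$ lies in $\{\E_P\log\{4D(1-D)\}\ge-3/N\}$, which is a compact subset of $(0,1)^{2k}$.
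\end{proof}

\subsection{Proof of Proposition \ref{prop:general}}

\begin{proof}
Let $K=\inf\{\KL(\rho|q):p_\rho=P\}<\infty$, and choose $A$ with $P(A)>p_q(A)$. The function $m$ in (\ref{test}) is continuous, does not depend on $N$, and has $m(0)=p_q(A)$. So $c=t\{P(A)-m(t)\}>0$ for some $t>0$. When $p_\rho=P$ we have $S(\rho)=0$, so (\ref{chain}) and (\ref{test}) give
\[
\KL(\pi_{D_N}|q)\le K-NF(D_N)\le K-c+t^2/N .
\]
Suppose $\TV(P,p_{\pi_{D_N}})\to0$ along a subsequence. Apply the compactness property of Section \ref{pf:sharp} to this subsequence, with $g(\theta)=p_\theta(B)$ for measurable $B\subset\mathcal X$. We obtain $\pi$ with $p_\pi=P$ and $\KL(\pi|q)\le K-c$, which contradicts the definition of $K$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:prior}}

\begin{proof}
The normalizing constant is $(1+e^{-N^2})/2$. So the new density is at most $2$, and $H=\{\theta_0>0\}$ has $q(H)\le e^{-N^2}$. Jensen's inequality on $H$ and on its complement, followed by (\ref{chain}) with $\rho=q$, gives
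\[
N^2\pi_D(H)-\log2\le\kl(\pi_D(H)|q(H))\le\KL(\pi_D|q)\le N\log4 .
\]
Hence $\pi_D(H)\to0$. Outside $H$ we have $p_\theta(A)=\Phi(\theta_0)\le\frac12$.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Arora et al.(2017)]{Arora}
Arora, S., R. Ge, Y. Liang, T. Ma, and Y. Zhang (2017). Generalization and equilibrium in generative adversarial nets (GANs). In {\it International Conference on Machine Learning}. arXiv:1703.00573.

\bibitem[Barron and Cover(1991)]{BarronCover}
Barron, A. R. and T. M. Cover (1991). Minimum complexity density estimation. {\it IEEE Transactions on Information Theory 37}, 1034--1054.

\bibitem[Domingo-Enrich et al.(2020)]{Domingo}
Domingo-Enrich, C., S. Jelassi, A. Mensch, G. M. Rotskoff, and J. Bruna (2020). A mean-field analysis of two-player zero-sum games. In {\it Advances in Neural Information Processing Systems}. arXiv:2002.06277.

\bibitem[Goodfellow et al.(2014)]{Goodfellow}
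Goodfellow, I., J. Pouget-Abadie, M. Mirza, B. Xu, D. Warde-Farley, S. Ozair, A. Courville, and Y. Bengio (2014). Generative adversarial nets. In {\it Advances in Neural Information Processing Systems}.

\bibitem[Hsieh et al.(2019)]{Hsieh}
Hsieh, Y.-P., C. Liu, and V. Cevher (2019). Finding mixed Nash equilibria of generative adversarial networks. In {\it International Conference on Machine Learning}. arXiv:1811.02002.

\bibitem[Kim, Song and Liang(2025)]{KSL}
Kim, S., Q. Song, and F. Liang (2025). A new paradigm for generative adversarial networks based on randomized decision rules. {\it Statistica Sinica 35}, 897--918. arXiv:2306.13641.

\bibitem[McLatchie et al.(2025)]{McLatchie}
McLatchie, Y., B.-E. Ch\'erief-Abdellatif, D. T. Frazier, and J. Knoblauch (2025). Predictively oriented posteriors. arXiv:2510.01915.

\bibitem[Milec et al.(2021)]{Milec}
Milec, D., J. \v{C}ern\'y, V. Lis\'y, and B. An (2021). Complexity and algorithms for exploiting quantal opponents in large two-player games. In {\it AAAI Conference on Artificial Intelligence}. arXiv:2009.14521.

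\bibitem[Zhang(2006)]{Zhang}
Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. {\it Annals of Statistics 34}, 2180--2210.

\end{thebibliography}

\end{document}
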